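# A short proof of sure screening for hierarchical binary data, with a correction for vanishing variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Liao, Ryzhov and Zhang (2023) introduced a top-down screening algorithm for hierarchical binary features. Their main theorem states that, under signal strength and extinction assumptions, the algorithm retains every relevant feature and its ancestors with probability tending to one. We give a short proof whose only probabilistic input is Hoeffding's inequality for $2p+1$ sample means. When the variances are bounded away from zero, it gives the original theorem with an explicit error probability and a weaker restriction on the dimension. When the variances may vanish, we show that the theorem is false as written. The same proof covers this case once extinction is assumed at the scale of the algorithm's threshold. Alternatively, the original assumptions can be kept and the threshold lowered.

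*Keywords and phrases:* sure screening, hierarchical data, distance correlation, Hoeffding's inequality.

## 1. Introduction

Many predictors used in marketing are indicators of nested categories, and a modeler must decide how far down the nesting to go. Two cases are typical:

1. *Product catalogs.* A purchase belongs to a department, a product line and a model.
2. *Online audiences.* A visit belongs to a topic, a subtopic and a page.

In both, the lower levels hold most of the features, and many of those features are rarely equal to one.

Fan, Liao, Ryzhov and Zhang (2023), henceforth FLRZ, proposed the dynamic distance correlation (DDC) algorithm for such data. It examines the children of a feature only if that feature's empirical correlation with the response reaches a threshold. Their Theorem 5.3 says that this pruning loses no relevant feature, with probability tending to one.[^1] Its proof uses moderate deviations for self-normalized sums, a five-part technical lemma, and two uniform approximation theorems.

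Our main contribution is a proof that needs none of these. The statistic and the threshold are both ratios, and we compare them directly instead of approximating the statistic. The sample standard deviation of the response then cancels. Those of the features enter through one quotient, which only has to be bounded within a factor of two. Crude bounds on sample means suffice for this.

One qualification is necessary. FLRZ assume an *extinction property*: descendants of weakly correlated features are weakly correlated. They define "weak" at a scale $b_n$ but apply the property at the scale of their threshold. These scales agree when the variances are bounded away from zero, and there we prove their theorem under their assumptions. With vanishing variances we do not prove the statement verbatim, because it is false (Proposition 5.4). We obtain its full conclusion in that regime after either of two changes: stating extinction at the scale of the threshold (Theorem 5.3), or replacing the threshold by $2b_n$ (Proposition 5.5).

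[^1]: References to numbered statements and displays of FLRZ are to their submitted manuscript. We have not compared its wording with the journal version.

## 2. Literature Review

Sure independence screening is due to Fan and Lv (2008). Li, Zhong and Zhu (2012) developed a version based on the distance correlation of Székely, Rizzo and Bakirov (2007). Combining an exponential tail bound with a union bound over features is standard in this literature, and we claim no novelty for it.

For categorical data, Huang, Li and Wang (2014) screen by Pearson's chi-square statistic. Reese, Dai and Fu (2018) screen by sample correlation, with standard deviations bounded away from zero. Zhang (2024) uses unnormalized distance covariance and observes that the absence of a denominator removes the need to bound the response probabilities from below. Our cancellation is in a similar spirit. These results concern flat collections of features with signals of constant size, so they do not cover the present setting.

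Top-down testing on a tree was studied by Yekutieli (2008). The DDC algorithm appears in Fan (2017) and FLRZ, and the latter contains the only proof of the theorem known to us. We keep their idea of using extinction to pass from a relevant feature to its ancestors, and we replace their probabilistic analysis. The reduction to Pearson correlation is their Proposition 4.1. Its sample version was already noted by Székely, Rizzo and Bakirov (2007, proof of Theorem 6).

## 3. Data and Model

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)\in\{0,1\}^{p+1}$, where no coordinate is almost surely constant. The features form a rooted forest with top layer $\mathcal T$. We write $\mathcal C(j)$ for the children of $j$ and $\mathcal D(j)$ for its descendants. The dimension, the forest and the distribution may all depend on $n$.

The *relevant* set $\mathcal A$ consists of the features on which $\mathbb P(Y=1\mid X_1,\dots,X_p)$ functionally depends. The *indirectly relevant* set is
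$$\mathcal B=\{j\notin\mathcal A:\mathcal D(j)\cap\mathcal A\neq\emptyset\}.$$
Thus $\mathcal A\cup\mathcal B$ is $\mathcal A$ together with all its ancestors. Put
$$c_j=\operatorname{cov}(X_j,Y),\quad \sigma_j^2=\operatorname{var}(X_j),\quad \sigma_Y^2=\operatorname{var}(Y),\quad \sigma_*=\min_{j\le p}\sigma_j,\quad b_n=\sqrt{\frac{2\log(p\vee n)}{n}}.$$
A hat denotes the same quantity under the empirical distribution, so sample moments have divisor $n$. We write $x_n\gg y_n$ when $x_n/y_n\to\infty$.

## 4. Methodology

### 4.1. Distance Correlation

In terms of characteristic functions, distance covariance is defined by
$$\operatorname{dcov}^2(X,Y)=\int_{\mathbb R^2}\frac{|\phi_{X,Y}(s,t)-\phi_X(s)\phi_Y(t)|^2}{\pi^2s^2t^2}\,ds\,dt .$$
Distance correlation is $\operatorname{dcorr}(X,Y)=\operatorname{dcov}(X,Y)/\sqrt{\operatorname{dcov}(X,X)\operatorname{dcov}(Y,Y)}$, taken to be zero if the denominator vanishes. The usual estimators equal these functionals evaluated at the empirical distribution (Székely, Rizzo and Bakirov, 2007, Theorem 1).

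**Proposition 4.1.** *For binary $X$ and $Y$, $\operatorname{dcov}(X,Y)=2|\operatorname{cov}(X,Y)|$. The same holds for the empirical versions.*

Consequently, whenever the denominators are positive,
$$\rho_j:=\operatorname{dcorr}(X_j,Y)=\frac{|c_j|}{\sigma_j\sigma_Y},\qquad \hat\rho_j=\frac{|\hat c_j|}{\hat\sigma_j\hat\sigma_Y}.$$

### 4.2. The DDC Algorithm

Given a threshold $K_n$, say that $j$ *passes* if $\hat\rho_j\ge K_n$. The algorithm proceeds as follows.

**Step 1.** Take $\mathcal T$ as the set of candidates.

**Step 2.** Discard the candidates that do not pass.

**Step 3.** If none remain, return the set $\widehat{\mathcal A}$ of selected features.

**Step 4.** Move a candidate with the largest $\hat\rho_j$ to the selected set, make its children candidates, and go to Step 2.

Each $\hat\rho_j$ is computed when $j$ becomes a candidate and is then stored.

## 5. Theoretical Analysis

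Fix $a_0>3.5$. By Proposition 4.1, the threshold of FLRZ and its population counterpart are
$$K_n=\frac{a_0b_n}{2\hat\sigma_*\hat\sigma_Y},\qquad \kappa_n=\frac{a_0b_n}{2\sigma_*\sigma_Y},\tag{1}$$
with $K_n=\infty$ if its denominator is zero. Note that $\kappa_n\ge b_n$. The following is their Assumption 5.2.

**Assumption 5.1.**

(i) $\sigma_Y^2\gg b_n$ and $\sigma_*^2\gg b_n$.

(ii) $\sigma_*\min_{k\in\mathcal A}\operatorname{dcov}(X_k,Y)\gg b_n$.

FLRZ also require $\log p=o(n^{1/4})$. We do not use this, although (i) itself forces $\log p=o(n)$.

**Definition 5.2.** *Weak extinction holds at scale $t_n$* if for every $C>0$ there is $C'>0$ such that, for all large $n$, all $j$ and all $k\in\mathcal D(j)$,
$$\rho_j\le Ct_n\quad\Longrightarrow\quad\rho_k\le C't_n .$$

Assumption 4.2 of FLRZ is the case $t_n=b_n$. Here their $O(b_n)$ notation is read uniformly over features, as their proof requires.

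**Theorem 5.3.** *Run DDC with the threshold $K_n$ in (1). Suppose that Assumption 5.1 holds, together with one of the following:*

(a) *weak extinction at scale $b_n$, with $\sigma_*\sigma_Y$ bounded away from zero;*

(b) *weak extinction at scale $\kappa_n$.*

*Then, for all large $n$,*
$$\mathbb P\big(\mathcal A\cup\mathcal B\subseteq\widehat{\mathcal A}\big)\ge 1-6(p\vee n)^{-3}.$$
*Moreover, for every sample, $\widehat{\mathcal A}$ contains all ancestors of its members, and the algorithm computes exactly $|\mathcal T|+\sum_{j\in\widehat{\mathcal A}}|\mathcal C(j)|$ empirical distance correlations.*

FLRZ treat $|\mathcal T|$ as a constant and state the count as $O(\sum_{j\in\widehat{\mathcal A}}|\mathcal C(j)|)$. Neither count includes the variances needed to form $K_n$.

Case (b) allows the variances to vanish. It holds, for example, under the quantitative extinction condition $\rho_k\le L\max(\rho_j,b_n)$ for all $k\in\mathcal D(j)$, with $L$ fixed. If $\mathcal B$ is empty, the proof needs no extinction condition at all.

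FLRZ state case (a) without the lower bound on $\sigma_*\sigma_Y$. However, their display (28) uses $2K_n\le Cb_n$ for a constant $C$, which by (1) amounts to a lower bound on $\hat\sigma_*\hat\sigma_Y$. The next result shows that the restriction cannot be removed, however slowly the variances decay.

**Proposition 5.4.** *Let $p=3$, and let $u_n,v_n\in(0,1/4]$ satisfy $u_nv_n\to0$ and $u_nv_n\gg b_n$. There are models with $\sigma_*^2\asymp u_n$, $\sigma_Y^2\asymp v_n$ and $\mathcal A\ne\emptyset$ that satisfy Assumption 5.1 and weak extinction at scale $b_n$, but for which DDC with the threshold (1) has $\mathbb P(\widehat{\mathcal A}=\emptyset)\to1$.*

The failure arises because (1) is too large when variances are small. Lowering it restores the guarantee under the original assumptions, while still rejecting pure noise.

**Proposition 5.5.** *Suppose that Assumption 5.1 and weak extinction at scale $b_n$ hold, and run DDC with threshold $2b_n$. With probability tending to one, $\widehat{\mathcal A}$ contains $\mathcal A\cup\mathcal B$ and contains no feature that is independent of $Y$. The last sentence of Theorem 5.3 also remains valid.*

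The Appendix contains all proofs. Theorem 5.3 uses only Sections A.1 and A.2.

## 6. Conclusion

Under the hypotheses of Theorem 5.3, sure screening for DDC follows from the accuracy of $2p+1$ sample proportions. The argument also shows how the threshold and the extinction property must be matched. This matters for rare features, since a single one raises the threshold (1) for the whole hierarchy.

## Appendix A: Technical Proofs

### A.1. Proof of Proposition 4.1

For binary $X$ we have $e^{isX}=1+(e^{is}-1)X$. By bilinearity,
$$\phi_{X,Y}(s,t)-\phi_X(s)\phi_Y(t)=(e^{is}-1)(e^{it}-1)\operatorname{cov}(X,Y).$$
Since $\int_{\mathbb R}|e^{is}-1|^2(\pi s^2)^{-1}ds=2$, we get $\operatorname{dcov}^2(X,Y)=4\operatorname{cov}^2(X,Y)$. The empirical distribution is also binary, so the identity applies to it as well. ∎

### A.2. Proof of Theorem 5.3

In case (a), $\kappa_n\asymp b_n$, so (b) holds. We therefore assume (b).

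*The output.* A feature becomes a candidate at most once, and does so exactly when it lies in $\mathcal T$ or its parent is selected. A candidate is eventually selected if and only if it passes. By induction on depth,
$$\widehat{\mathcal A}=\{j:\ j\text{ and all its ancestors pass}\}.$$
These observations prove the last sentence of the theorem, for any threshold. It remains to show that every member of $\mathcal A\cup\mathcal B$ passes with the stated probability.

*The signal.* Since $\sigma_k\le1$, Assumption 5.1(ii) gives, uniformly over $k\in\mathcal A$,
$$\frac{\rho_k}{\kappa_n}=\frac{2|c_k|\sigma_*}{a_0b_n\sigma_k}\ge\frac{\sigma_*\operatorname{dcov}(X_k,Y)}{a_0b_n}\to\infty.\tag{2}$$
Let $C'$ correspond to $C=4$ in Definition 5.2. For large $n$, every $k\in\mathcal A$ has $\rho_k>\max(4,C')\kappa_n$, so no ancestor $j$ of $k$ can have $\rho_j\le4\kappa_n$. Thus, for large $n$,
$$\rho_j>4\kappa_n\quad\text{for all }j\in\mathcal A\cup\mathcal B.\tag{3}$$

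*The noise.* Hoeffding's (1963) inequality states that the mean of $n$ i.i.d. $[0,1]$-valued variables differs from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. Let $E$ be the event that the sample means of the $2p+1$ variables $Y$, $X_j$, $X_jY$ are all within $b_n$ of their expectations. Then
$$\mathbb P(E^c)\le2(2p+1)(p\vee n)^{-4}\le6(p\vee n)^{-3}.$$
On $[0,1]$, the product $xy$ is 1-Lipschitz in each argument and $x(1-x)$ is 1-Lipschitz. Hence, on $E$, for every $j$,
$$|\hat c_j-c_j|\le3b_n,\qquad|\hat\sigma_j^2-\sigma_j^2|\le b_n.\tag{4}$$

*The comparison.* Take $n$ large enough that (3) holds and $\sigma_*^2\ge2b_n$. Work on $E$ and fix $j\in\mathcal A\cup\mathcal B$. By (4), $\hat\sigma_j^2\le\frac32\sigma_j^2$ and $\hat\sigma_*^2\ge\frac12\sigma_*^2>0$, so $\hat\sigma_j/\hat\sigma_*\le2\sigma_j/\sigma_*$. By (3), $|c_j|>2a_0b_n\sigma_j/\sigma_*\ge6b_n$. Using (4) again,
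$$|\hat c_j|\ \ge\ \frac{|c_j|}{2}\ >\ a_0b_n\frac{\sigma_j}{\sigma_*}\ \ge\ \frac{a_0b_n}{2}\,\frac{\hat\sigma_j}{\hat\sigma_*}.$$
In particular $\hat c_j\ne0$, so $\hat\sigma_j\hat\sigma_Y>0$. Dividing by $\hat\sigma_j\hat\sigma_Y$ gives $\hat\rho_j\ge K_n$. ∎

### A.3. Proof of Proposition 5.4

Write $u=u_n$, $v=v_n$ and $\delta=b_n/(2uv)$. Then $\delta\to0$, and we take $n$ large enough that $\delta<1/4$. Let feature 1 be the root, with children 2 and 3, and use the following distribution.

| $(X_1,X_2,X_3)$ | Probability | $\mathbb P(Y=1\mid X_1,X_2,X_3)$ |
|---|---|---|
| $(0,0,0)$ | $u$ | $v$ |
| $(1,0,0)$ | $1/2-u$ | $v$ |
| $(1,1,0)$ | $1/4+\delta$ | $2v$ |
| $(1,0,1)$ | $1/4-\delta$ | $0$ |

The children are disjoint subcategories of their parent. The last column equals $v(1+X_2-X_3)$, so $\mathcal A=\{2,3\}$ and $\mathcal B=\{1\}$. We have $\mathbb EY=v(1+2\delta)$ and
$$c_1=2uv\delta=b_n,\qquad c_2=v\left(\tfrac14+\delta\right)(1-2\delta),\qquad c_3=-v\left(\tfrac14-\delta\right)(1+2\delta).$$
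Also $\sigma_1^2=u(1-u)$ and $\sigma_2^2,\sigma_3^2\to3/16$, so $\sigma_*^2\asymp u$, while $\sigma_Y^2\asymp v$.

Assumption 5.1 holds because each of $u$, $v$ and $v\sqrt u$ is at least $uv\gg b_n$. Only feature 1 has descendants, and $\rho_1/b_n=1/(\sigma_1\sigma_Y)\to\infty$. Hence weak extinction at scale $b_n$ holds, its premise being false for large $n$.

If feature 1 passes, then
$$|\hat c_1|\ge \frac{a_0b_n}{2}\,\frac{\hat\sigma_1}{\hat\sigma_*}>1.75\,b_n .$$
But Chebyshev's inequality for the sample means of $X_1$, $Y$ and $X_1Y$ gives $\hat c_1=b_n+O_P(n^{-1/2})$, and $b_n\gg n^{-1/2}$. So with probability tending to one the root is discarded and $\widehat{\mathcal A}=\emptyset$. ∎

### A.4. Proof of Proposition 5.5

We use Bernstein's inequality (see Boucheron, Lugosi and Massart, 2013, Chapter 2). For $n$ i.i.d. copies of $U$ with $|U-\mathbb EU|\le M$ and $\operatorname{var}(U)\le w$, and any $x>0$,
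$$\mathbb P\Big(|\bar U-\mathbb EU|>\sqrt{2wx/n}+\tfrac{2Mx}{3n}\Big)\le2e^{-x}.$$

Let $\mu_j=\mathbb EX_j$, $\nu=\mathbb EY$ and $U_j=(X_j-\mu_j)(Y-\nu)$, so that $\mathbb EU_j=c_j$. The identity $(X_j-\mu_j)^2=\sigma_j^2+(1-2\mu_j)(X_j-\mu_j)$ and its analogue for $Y$ give
$$\mathbb EU_j^2=\sigma_j^2\sigma_Y^2+(1-2\mu_j)(1-2\nu)c_j\le\sigma_j^2\sigma_Y^2+|c_j|.$$
Apply Bernstein's inequality with $M=2$ and $x=nb_n^2$. On the event $E$ of Section A.2,
$$|\hat c_j-\bar U_j|=|\bar X_j-\mu_j|\,|\bar Y-\nu|\le b_n^2.$$
Hence, on a subevent of $E$ with probability at least $\mathbb P(E)-2p(p\vee n)^{-2}\to1$, every $j$ satisfies
$$|\hat c_j-c_j|\le\sqrt2\,b_n\sigma_j\sigma_Y+b_n\sqrt{2|c_j|}+\tfrac73b_n^2\le\sqrt2\,b_n\sigma_j\sigma_Y+\tfrac12|c_j|+4b_n^2 .$$
Assumption 5.1(i) gives $\sigma_*\sigma_Y\gg b_n$. So on this event, for large $n$ and all $j$,
$$\left|\frac{|\hat c_j|}{\sigma_j\sigma_Y}-\rho_j\right|\le\frac{\rho_j}{2}+\frac32b_n .$$
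By (4), its analogue for $Y$, and Assumption 5.1(i), the ratio $\hat\sigma_j\hat\sigma_Y/(\sigma_j\sigma_Y)$ tends to one uniformly in $j$ on $E$. Therefore, for large $n$, $\rho_j=0$ implies $\hat\rho_j<2b_n$, and $\rho_j>8b_n$ implies $\hat\rho_j\ge2b_n$.

Finally, (2) and $\kappa_n\ge b_n$ give $\min_{k\in\mathcal A}\rho_k\gg b_n$. The argument for (3), now at scale $b_n$ with $C=8$, gives $\rho_j>8b_n$ throughout $\mathcal A\cup\mathcal B$ for large $n$. The description of the output in Section A.2 completes the proof. ∎
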